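\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\ind}[1]{I\{#1\}}
\def\qed{\rule{2mm}{2mm}}

\begin{document}

\title{Optimal False Discovery Rate Control \\ on an Arbitrary Directed Acyclic Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several false discovery rate (FDR) procedures use a directed acyclic graph (DAG) on the hypotheses to gain power. We determine, for every DAG, how much power can be gained. Let $N(r)$ be the largest number of hypotheses that have all their parents in one ancestor-closed set of size at most $r$. Suppose that the test statistics are independent and Gaussian and that the $s$ signals form an ancestor-closed set. Then the signal strength needed to discover about $r$ of them is $\sqrt{2\log_+(N(r)/s)}$, up to an additive constant that depends only on the FDR level. A single procedure attains this threshold for all $r$ and $s$, respects the graph, and controls the FDR in finite samples wherever the true nulls lie. It is based on a new confidence bound for the number of true nulls, valid for all ancestor-closed sets at once. Although computing $N$ is NP-hard, a randomized polynomial-time version attains the threshold within a further $\sqrt{5\log\log 3m}$ on every DAG with $m$ vertices. This term is not needed on forests or when the number of ancestors is bounded. On a graph with one root and bounded out-degree, signals of constant strength suffice, whereas the BH and DAG GELS procedures can require $\sqrt{2\log m}$.
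\end{abstract}

\noindent KEY WORDS: DAG, false discovery rate, hierarchical testing, minimax power, polynomial time, simultaneous confidence bound.

\section{Introduction}

When hypotheses are arranged in a directed acyclic graph (DAG), a hypothesis is usually of interest only if its parents are false. One hopes that this information lowers the price of multiplicity. Guo, Lynch and Romano (2018) pursued this idea through their GELS construction. They distribute a per-family error rate (PFER) budget along a fixed flow through the graph and convert the result into a false discovery rate (FDR) controlling procedure. In their experiments this DAG GELS procedure was more powerful than the BH procedure of Benjamini and Hochberg (1995). Their work raises a basic question: how much power can a given graph provide, and which procedure obtains it?

Many other methods are now available. Yekutieli (2008) and Lynch and Guo (2016) treat trees. For general DAGs there are the top-down DAGGER procedure (Ramdas et al., 2019), the interactive STAR framework (Lei et al., 2021), smoothing of $p$-values over descendants (Loper et al., 2022), and Focused BH and its weighted version (Katsevich et al., 2023; Bogomolov and Nandi, 2025). These methods have proven error control. To our knowledge, none has been shown to have optimal power on general graphs, and the optimal power itself has not been identified.

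Optimality is well understood without structure. For $s$ Gaussian signals among $m$ hypotheses, the critical signal strength is $\sqrt{2\log(m/s)}$ (Arias-Castro and Chen, 2017; Abraham et al., 2024). With structure, the closest results concern other tasks. Arias-Castro et al. (2008) showed that the presence of a path in a binary tree can be detected at constant signal strength. Soni and Haupt (2014) and Krishnamurthy (2016) studied exact recovery of tree-sparse and of general structured signals.

In this paper we answer the question for every DAG. Call a set \emph{closed} if it contains the parents of its members, and say that it \emph{exposes} the hypotheses whose parents all belong to it. Let $N(r)$ be the largest number of hypotheses exposed by a closed set of size at most $r$. For independent Gaussian statistics with a closed set of $s$ signals of strength $\mu$, we show (Theorem \ref{THM_MINIMAX}) that the minimax power at FDR level $\alpha$ is
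\begin{equation}\label{EQ_CURVE}
\frac1s\,\max\left\{r\le s:\ N(r)\le s\,e^{\mu^2/2}\right\},
\end{equation}
up to an error of $2\alpha+1/s$ and a shift of $\mu$ by a constant depending only on $\alpha$. (An empty maximum is zero.) The result is nonasymptotic and puts no condition on the graph. The effective number of hypotheses is thus $N(r)$, which can be exponentially smaller than $m$.

The optimal procedure rests on a bound for the number of true nulls that holds simultaneously over all closed sets (Theorem \ref{THM_BOUND}). Its error control does not need the Gaussian model or closedness of the signals. A direct implementation searches exponentially many sets. Our last main result (Theorem \ref{THM_SWEEP}) replaces this search, on every DAG, by a polynomial-time algorithm whose extra cost in signal strength is $O(\sqrt{\log\log m})$.

Section 2 fixes the notation. Section 3 gives the simultaneous bound and the procedure, Section 4 establishes optimality, and Section 5 deals with computation. Section 6 lists what remains open, and Section 7 contains the proofs.

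\section{Preliminaries}

Let $H_1,\ldots,H_m$ be hypotheses with $p$-values $P_1,\ldots,P_m$. We identify them with the vertices of a DAG, labelled so that parents precede their children. Write $\mathcal T_i$ for the set of parents of $i$, and $\mathcal D_i$ for the set consisting of $i$ and its ancestors. A set $A$ is closed if $\mathcal T_i\subseteq A$ for all $i\in A$. For closed $A$, define the exposed set and the \emph{frontier} by
\[
\bar A=\{i:\mathcal T_i\subseteq A\},\qquad \partial A=\bar A\setminus A,
\]
and put
\[
N(r)=\max\{|\bar A|: A \text{ closed},\ |A|\le r\}.
\]
The set $\bar A$ contains $A$ and all roots. The first $r$ elements of a closed set form a closed set, and so does the union of $A$ with any subset of $\partial A$.

Let $I_0$ and $S$ be the sets of true and false null hypotheses, and let $V(A)=|A\cap I_0|$. A procedure with rejection set $\mathcal R$ has false discovery proportion $\mathrm{FDP}=V(\mathcal R)/(|\mathcal R|\vee1)$ and $\mathrm{FDR}=E(\mathrm{FDP})$. Its power is $E|\mathcal R\cap S|/|S|$. Procedures may be randomized. For error control we need only the following condition, which holds for independent valid $p$-values.

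\begin{assumption}\label{ASM}
For every $i\in I_0$ and $p\in[0,1]$, $\Pr(P_i\le p\mid P_1,\ldots,P_{i-1})\le p$.
\end{assumption}

Power is studied in the Gaussian location model. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail function.

\begin{definition}\emph{(The Gaussian Model).}
For $1\le s\le m$ and $\mu>0$, the class $\mathcal G(s,\mu)$ consists of the following distributions. The set $S$ is closed and has $s$ elements, and $P_i=\bar\Phi(X_i)$ with independent $X_i\sim\mathcal N(\mu_i,1)$, where $\mu_i\ge\mu$ for $i\in S$ and $\mu_i=0$ otherwise.
\end{definition}

Throughout, $\alpha\in(0,1/2)$ and $\log_+x=\max(\log x,0)$. The letter $C$ denotes an absolute constant and $C_\alpha$ a constant depending only on $\alpha$. Their values may change between occurrences.

\section{A Simultaneous Bound for Closed Sets}

Consider the DAG testing procedure of Guo et al. (2018) with a common critical constant $t$. It rejects $H_i$ when all its parents are rejected and $P_i\le t$. If $A$ is its rejection set, then exactly the members of $\bar A$ have been tested, so its PFER is at most $tE|\bar A|$. Only the exposed hypotheses contribute to this bound. The weakness of the procedure is that one large $p$-value blocks all of its descendants.

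We therefore randomize it, so that every closed set is a possible outcome. For positive integers $j$ and $k$, let
\[
h_j(p)=\min\{1,(e^jp)^{-2}\},\qquad q_{jk}(p)=(1-e^{-k})h_j(p),
\]
with $h_j(0)=1$. The randomized procedure rejects a hypothesis $H_i$ whose parents have been rejected with probability $q_{jk}(P_i)$. Given the $p$-values, it returns the closed set $A$ with probability $\exp\{-c_{jk}(A)\}$, where
\begin{equation}\label{EQ_COST}
c_{jk}(A)=-\sum_{i\in A}\log q_{jk}(P_i)-\sum_{i\in\partial A}\log\{1-q_{jk}(P_i)\}.
\end{equation}
This procedure is never run. Its role is to provide an error bound, which can be transferred to any closed set $A$ at the cost $c_{jk}(A)$.

\begin{lemma}\label{LEM_TRANSFER}
Suppose Assumption \ref{ASM} holds, and fix $j$, $k$ and $\theta>0$. Let $Y(A)$ denote either $V(A)$ or $\sum_{i\in\bar A\cap I_0}h_j(P_i)$. Then
\[
E\sum_{A\ \mathrm{closed}}\exp\left\{\theta Y(A)-2e^{\theta-j}|\bar A|-c_{jk}(A)\right\}\le1 .
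\]
\end{lemma}

Fix $J\in\{1,2,\ldots,\infty\}$. A finite $J$ is needed only for computation. For closed $A$, set
\begin{equation}\label{EQ_VHAT}
\widehat V(A)=\min_{j,k,\theta}\left\lfloor\frac{c_{jk}(A)+2e^{\theta-j}|\bar A|+\log(4j^4/\alpha)}{\theta}\right\rfloor,
\end{equation}
where the minimum is over positive integers with $k\le j$, $\theta\le j$ and $j\le J$.

\begin{definition}\emph{(The Frontier Procedure).}
\begin{enumerate}
\item Call a closed set $A$ \emph{certified} if it is empty or $\widehat V(A)\le\alpha|A|/2$.
\item Reject a certified set of largest size, breaking ties by a fixed rule.
\end{enumerate}
\end{definition}

\begin{theorem}\label{THM_BOUND}
Under Assumption \ref{ASM}, for every DAG and every $I_0$,
\[
\Pr\left\{V(A)\le\widehat V(A)\text{ for all closed }A\right\}\ge1-\alpha/2 .
\]
Hence any procedure that rejects a certified set, however that set is chosen, satisfies $\Pr(\mathrm{FDP}>\alpha/2)\le\alpha/2$ and $\mathrm{FDR}\le\alpha$.
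\end{theorem}

\begin{remark}\rm
Simultaneous bounds on false discoveries were developed by Goeman and Solari (2011), and for structured hypotheses by Durand et al. (2020). Katsevich and Ramdas (2020) use exponential supermartingales to obtain bounds along a nested sequence of sets. Paying the negative logarithm of a prior probability for a data-dependent choice is the PAC-Bayes argument (McAllester, 1999; Blanchard and Fleuret, 2007). Lemma \ref{LEM_TRANSFER} combines these two ideas, using a prior that depends on the very $p$-values being tested. This is why the terms in (\ref{EQ_VHAT}) involve nothing outside $\bar A$, not even $m$. \qed
\end{remark}

\section{Testing on a Directed Acyclic Graph - Optimal Power}

We first describe which sets are certified, without a model for the false nulls. For $K\ge1$, $\rho\ge0$ and $\varepsilon\in(0,1)$, define
\begin{equation}\label{EQ_PAR}
\begin{gathered}
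k=\lceil\log(4/\alpha)\rceil,\qquad g=\lceil\log(4K/\alpha)\rceil,\qquad
u=34+\frac{8k\rho}{\alpha}+2\log\frac{4}{\alpha\varepsilon},\\
\theta=\lceil10\sqrt g+u\rceil,\qquad j(K,\rho,\varepsilon)=g+\theta .
\end{gathered}
\end{equation}
Since $u\ge25$, we have $j(K,\rho,\varepsilon)\le(\sqrt g+\sqrt{u+1})^2$, and therefore
\begin{equation}\label{EQ_J}
\sqrt{2j(K,\rho,\varepsilon)}\le\sqrt{2\log K}+C\sqrt{(1+\rho/\alpha)\log\{2/(\alpha\varepsilon)\}} .
\end{equation}

\begin{lemma}\label{LEM_CERT}
Suppose Assumption \ref{ASM} holds and $j=j(K,\rho,\varepsilon)\le J$. With probability at least $1-\varepsilon$, every closed set $A$ satisfying
\begin{equation}\label{EQ_COND}
|\bar A|\le K|A|,\qquad|\partial A\cap S|\le\rho|A|,\qquad
\sum_{i\in A}\log_+(e^jP_i)\le\frac{\alpha\sqrt j}{4}\,|A|
\end{equation}
is certified.
\end{lemma}

The last condition asks the $p$-values in $A$ to be small only on average, so a few weak ancestors do no harm. The lemma gives a guarantee for each individual configuration of signals.

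\begin{theorem}\label{THM_INSTANCE}
Let $J=\infty$, $\varepsilon\in(0,1)$, and $P_i=\bar\Phi(X_i)$ with independent $X_i\sim\mathcal N(\mu_i,1)$. Suppose that $S=\{i:\mu_i>0\}$ is nonempty and closed, and that
\[
\min_{i\in S}\mu_i\ge\sqrt{2\log(|\bar S|/|S|)}+C\sqrt{\log\{2/(\alpha\varepsilon)\}} .
\]
Then $S$ is certified with probability at least $1-2\varepsilon$, and the frontier procedure has power at least $1-\alpha-2\varepsilon$.
\end{theorem}

The leading term is the one that the BH procedure would need if an oracle first discarded all hypotheses outside $\bar S$. Our main result shows that it cannot be improved in the minimax sense on any graph, and also covers the range where only a part of the signals can be found. Put
\[
\mu^*(r,s)=\sqrt{2\log_+\{N(r)/s\}},\qquad J_0=j(m,1/\alpha,\alpha/8)\le C_\alpha\log 3m .
\]

\begin{theorem}\label{THM_MINIMAX}
There is a constant $C_\alpha$ such that the following statements hold for every DAG and all integers $0\le r\le s\le m$ with $s\ge1$.
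\begin{itemize}
\item[(i)] If $\mu\ge\mu^*(r,s)+C_\alpha$, then the frontier procedure with any $J\ge J_0$ has power at least $r/s-2\alpha$ throughout $\mathcal G(s,\mu)$.
\item[(ii)] If $0<\mu\le\mu^*(r,s)-C_\alpha$, then every procedure with $\mathrm{FDR}\le\alpha$ throughout $\mathcal G(s,\mu)$ has power at most $r/s+2\alpha$ at some member of $\mathcal G(s,\mu)$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
Since $N$ is nondecreasing, the two parts give (\ref{EQ_CURVE}). The procedure in (i) does not use $r$, $s$ or $\mu$. Its competitors in (ii) may use all three and need not reject a closed set. An error term of order $\alpha$ is unavoidable, because rejecting everything with probability $\alpha$ controls the FDR. \qed
\end{remark}

\begin{exmp}\rm (No Structure).
If the graph has no edges, then $N(r)=m$, and we recover the threshold $\sqrt{2\log(m/s)}$. \qed
\end{exmp}

\begin{exmp}\rm (Bounded Out-Degree).
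If there is one root and each vertex has at most $\Delta$ children, then $N(r)\le\Delta r+1$. Signals of strength $\sqrt{2\log(\Delta+1)}+C_\alpha$ give power $1-2\alpha$, whatever the size and depth of the graph.

For comparison, take a complete binary tree with $\ell=(m+1)/2$ leaves, and let $S$ be a path from the root to a leaf. With a fixed tuning parameter $\lambda\in(0,1]$ and $R$ rejections, all thresholds of the DAG GELS procedure are at most $R\alpha/(\lambda\ell)$. The same bound holds for the BH procedure. FDR control forces $R\le3s$ except with probability $3\alpha/2$, and when $R\le 3s$ the thresholds are $O(m^{-1}\log m)$. Thus both procedures have power at most $3\alpha/2+o(1)$ when the signals equal $c\sqrt{2\log m}$ with $0<c<1$ fixed. \qed
\end{exmp}

\begin{exmp}\label{EX_INTER}\rm (Main Effects and Interactions).
Take $n$ roots and one child for each pair of roots. Then $N(r)=n+\binom r2$ for $r\le n$. If $s\sim n^\beta$ with $0<\beta<1$ and $r$ is proportional to $s$, then
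\[
\mu^*(r,s)\sim\sqrt{2\max(\beta,1-\beta)\log n},
\]
while the unstructured threshold is asymptotic to $\sqrt{2(2-\beta)\log n}$. The difficulty lies in the main effects for $\beta<1/2$ and in the interactions for $\beta>1/2$. \qed
\end{exmp}

\section{Testing on a Directed Acyclic Graph - Computation}

Computing $N$ is NP-hard. Indeed, given an undirected graph on $n$ vertices, take its vertices as roots and add a common child for the two ends of each edge. For $r\le n$, $N(r)-n$ is the largest number of edges spanned by $r$ vertices, so $N$ determines the clique number.

However, Theorem \ref{THM_BOUND} allows any search for certified sets. It is therefore enough to generate a short list of good candidates. In this section $J=J_0$, $\alpha$ is fixed, and running time counts operations on real numbers. Standard algorithms handle two cases.

\begin{proposition}\label{PROP_EASY}
\begin{itemize}
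\item[(i)] If each vertex has at most one parent, a largest certified set can be found in $O(m^2J_0^3)$ operations.
\item[(ii)] For any DAG, let $K^*=\max\{|\bar A|/|A|:A\text{ closed},\ |A|\ge s/2\}$. There is a procedure, using $J_0$ minimum cut computations and no knowledge of $s$, that rejects a certified set and has power at least $1-2\alpha$ throughout $\mathcal G(s,\mu)$ whenever $\mu\ge\sqrt{2\log K^*}+C_\alpha$.
\end{itemize}
\end{proposition}

With one root and out-degree at most $\Delta$, we have $K^*\le\Delta+1$. In general $K^*$ is too large: it has order $n$ in Example \ref{EX_INTER}.

For an arbitrary graph we build candidates by adding whole sets of ancestors when most of their $p$-values are small. A greedy rule of this kind has a selection bias. Earlier steps may absorb the ancestors of a signal that have small $p$-values and leave behind the others, so that the signal looks null when its turn comes. The following randomized rule keeps this bias bounded.

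Given $j$, call a vertex $i$ \emph{weak} if $P_i>e^{-j}$, and set
\begin{equation}\label{EQ_SWEEP}
\gamma=\frac{\alpha^2}{48},\quad\eta=\frac{\alpha}{12\sqrt j},\quad
B=\frac{\log(m/\gamma)}{\eta},\quad G=\log\frac{m^2}{\gamma},\quad L=\frac{2BG}{\gamma}.
\end{equation}

\begin{definition}\emph{(The Sweep Procedure).}
For each $j=1,\ldots,J_0$ and $a=1,\ldots,m$, start from an empty list and perform the following two steps.
\begin{enumerate}
\item Visit the vertices $v$ with $|\mathcal D_v|\le a$ in increasing order. Let $U_v$ be the set of members of $\mathcal D_v$ not yet on the list, and let $y_v$ be the fraction of $U_v$ that is weak ($y_v=0$ if $U_v=\emptyset$). If $|U_v|\ge L$, hold a trial with success probability $(1-\gamma)e^{-By_v}$. If it succeeds, append the block $U_v$ to the list in increasing order.
\item Visit all vertices in increasing order. Append each unlisted vertex that is not weak and whose parents are all on the list.
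\end{enumerate}
Among the initial segments of all the lists, reject a largest one that is certified.
\end{definition}

Every initial segment is closed, and there are at most $J_0m(m+1)$ of them. Let $d=\max_i|\mathcal D_i|$.

\begin{lemma}\label{LEM_SWEEP}
Fix $j$ and $a$, and suppose that the $p$-values are independent.
\begin{itemize}
\item[(i)] With probability at least $1-\gamma$, the fraction of weak vertices is at most $\eta$ in every block appended in step 1.
\item[(ii)] Suppose that $|\mathcal D_v|\le a$ and that each member of $\mathcal D_v$ is weak with probability at most $\delta\le1/2$. Then $v$ is missing from the final list with probability at most $2\gamma+6\delta\min(L,d)$.
\end{itemize}
\end{lemma}

For a purely top-down search, the probability of missing $v$ can be about $\delta|\mathcal D_v|$. Part (ii) replaces the number of ancestors by $L$, which is polylogarithmic in $m$.

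\begin{theorem}\label{THM_SWEEP}
On every DAG, the sweep procedure runs in time polynomial in $m$, rejects a closed set, and has $\mathrm{FDR}\le\alpha$ under Assumption \ref{ASM}. For all $1\le r\le s\le m$, its power is at least $r/s-2\alpha$ throughout $\mathcal G(s,\mu)$ whenever
\[
\mu\ge\mu^*(r,s)+\min\left\{\sqrt{5\log\log3m},\ \sqrt{2\log d}\right\}+C_\alpha .
\]
\end{theorem}

\begin{remark}\rm
By Theorem \ref{THM_MINIMAX}(ii), the sweep procedure is optimal up to an additive constant when $d$ is bounded. On arbitrary graphs it attains the sharp leading constant as soon as $\log\{N(r)/s\}/\log\log m\to\infty$. The proof of Lemma \ref{LEM_SWEEP}(ii) adapts an idea from the analysis of differentially private set cover by Gupta et al. (2010): an element influences a covering algorithm only until it is first covered. \qed
\end{remark}

\section{Conclusion}

The value of a DAG for FDR control is measured by the function $N$, which counts the hypotheses that a small closed set can expose. We have shown that $N$ determines the minimax power on every graph, that one procedure with finite-sample error control attains this power, and that nearly the same power is available in polynomial time.

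Three limitations remain. First, we do not know whether the term $\sqrt{5\log\log3m}$ can be removed in polynomial time on all DAGs. Second, the additive constants in our proofs are large, and we make no claim about numerical performance on small graphs. Third, Assumption \ref{ASM} generally fails when parent and child $p$-values are computed from the same data, as is common in gene ontology studies. That setting is not covered here.

\section{Proofs}

\subsection{Proof of Lemma \ref{LEM_TRANSFER}}

Let $Z_1,\ldots,Z_m$ be independent uniform variables, independent of the $p$-values, and put $\xi_i=\ind{Z_i\le q_{jk}(P_i)}$. Define a closed set $A^*$ recursively: $i\in A^*$ if and only if $\mathcal T_i\subseteq A^*$ and $\xi_i=1$. By induction on the labels, $A^*$ equals a given closed set $A$ if and only if $\xi_i=1$ on $A$ and $\xi_i=0$ on $\partial A$. Hence
\begin{equation}\label{EQ_LAW}
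\Pr(A^*=A\mid P_1,\ldots,P_m)=\exp\{-c_{jk}(A)\}.
\end{equation}

Let $\zeta_i=\xi_i$ for the first choice of $Y$, and $\zeta_i=h_j(P_i)$ for the second. In both cases $0\le\zeta_i\le1$ and $Y(A^*)=\sum_{i\in\overline{A^*}\cap I_0}\zeta_i$. Let $\mathcal F_i$ be the $\sigma$-field generated by $(P_l,Z_l)$, $l\le i$. Since $h_j$ is nonincreasing, Assumption \ref{ASM} gives, for $i\in I_0$,
\[
E(\zeta_i\mid\mathcal F_{i-1})\le\int_0^1h_j(p)\,dp\le2e^{-j}.
\]
By convexity, $E(e^{\theta\zeta_i}\mid\mathcal F_{i-1})\le1+2(e^\theta-1)e^{-j}\le\exp(2e^{\theta-j})$. The event $\{i\in\overline{A^*}\}$ belongs to $\mathcal F_{i-1}$. Successive conditioning therefore yields
\[
E\exp\left\{\theta Y(A^*)-2e^{\theta-j}|\overline{A^*}|\right\}
\le E\exp\Big\{\sum_{i\in I_0}\ind{i\in\overline{A^*}}(\theta\zeta_i-2e^{\theta-j})\Big\}\le1 .
\]
By (\ref{EQ_LAW}), the left side is the expectation in the lemma. \qed

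\subsection{Proof of Theorem \ref{THM_BOUND}}

Fix $(j,k,\theta)$ and take $Y=V$. By Markov's inequality, the sum in Lemma \ref{LEM_TRANSFER} exceeds $4j^4/\alpha$ with probability at most $\alpha/(4j^4)$. If it does not, then neither does any of its terms, and so
\[
\theta V(A)\le c_{jk}(A)+2e^{\theta-j}|\bar A|+\log(4j^4/\alpha)\quad\text{for all closed }A .
\]
There are $j^2$ pairs $(k,\theta)$ for each $j$, and $\sum_j\alpha/(4j^2)\le\alpha/2$. Since $V(A)$ is an integer, the first claim follows. On the same event every certified set has FDP at most $\alpha/2$. Thus $\mathrm{FDR}\le\alpha/2+\alpha/2$. \qed

\subsection{Proof of Lemma \ref{LEM_CERT}}

Use the parameters (\ref{EQ_PAR}), which satisfy $2k\le\theta\le j$. Write $c=c_{jk}$ and $Y(A)=\sum_{i\in\bar A\cap I_0}h_j(P_i)$. Apply Lemma \ref{LEM_TRANSFER} with $2k$ in place of $\theta$. By Markov's inequality, with probability at least $1-\varepsilon$,
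\begin{equation}\label{EQ_Y}
2kY(A)\le c(A)+2e^{2k-j}|\bar A|+\log(1/\varepsilon)\quad\text{for all closed }A .
\end{equation}
We work on this event. Let $A$ satisfy (\ref{EQ_COND}), and put $n=\max(1,\alpha|A|/2)$. Then
\begin{equation}\label{EQ_EXPOSED}
2e^{2k-j}|\bar A|\le2e^{\theta-j}|\bar A|\le2e^{-g}K|A|\le n .
\end{equation}

For the terms of (\ref{EQ_COST}) we have
\[
-\log q_{jk}(p)\le2e^{-k}+2\log_+(e^jp),\qquad-\log\{1-q_{jk}(p)\}\le kh_j(p).
\]
The second inequality holds because $h\mapsto-\log\{1-(1-e^{-k})h\}$ is convex and takes the values $0$ and $k$ at $h=0$ and $h=1$. Together with (\ref{EQ_COND}), these give
\[
c(A)\le n\left(1+\sqrt j+2k\rho/\alpha\right)+kY(A).
\]
Substituting (\ref{EQ_Y}) and (\ref{EQ_EXPOSED}) and solving for $c(A)$, we get
\[
c(A)\le n\left(3+2\sqrt j+4k\rho/\alpha\right)+\log(1/\varepsilon).
\]
Now $4\log j\le3\sqrt j$ and $5\sqrt j\le5\sqrt g+5\sqrt\theta\le5\sqrt g+\theta/2+25/2$. Since $n\ge1$, the numerator in (\ref{EQ_VHAT}) is at most
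\[
n\left(4+5\sqrt j+\frac{4k\rho}{\alpha}+\log\frac4{\alpha\varepsilon}\right)
\le n\left(\frac\theta2+5\sqrt g+\frac{u-1}2\right)<n\theta .
\]
Thus $\widehat V(A)<n$. If $n=1$, then $\widehat V(A)=0$, and otherwise $\widehat V(A)<\alpha|A|/2$. \qed

\subsection{Proof of Theorem \ref{THM_INSTANCE}}

We begin with an estimate that will be used again. Let $\tau=\sqrt{2j}$. Since $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$ and $\bar\Phi(x)\le1$ for $x<0$, we have $\log_+(e^jP_i)\le\tau(\tau-X_i)_+$. If $\mu_i\ge\tau+z$ with $z\ge0$, then $E(\tau-X_i)_+\le\phi(z)$. Consequently,
\begin{equation}\label{EQ_GAUSS}
\mu_i\ge\sqrt{2j}+\sqrt{2\log\frac4{\alpha\varepsilon}}
\quad\Longrightarrow\quad E\log_+(e^jP_i)\le\varepsilon\,\frac{\alpha\sqrt j}4 .
\end{equation}

Take $j=j(|\bar S|/|S|,0,\varepsilon)$. The set $S$ satisfies the first two conditions of (\ref{EQ_COND}). By (\ref{EQ_J}), (\ref{EQ_GAUSS}) and Markov's inequality, it satisfies the third with probability at least $1-\varepsilon$. By Lemma \ref{LEM_CERT}, it is certified with probability at least $1-2\varepsilon$. If the event of Theorem \ref{THM_BOUND} also occurs, then $|\mathcal R\cap S|\ge(1-\alpha/2)|\mathcal R|\ge(1-\alpha/2)|S|$. The bound on the power follows. \qed

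\subsection{Proof of Theorem \ref{THM_MINIMAX}}

\emph{Proof of part (i).} We may assume $r>2\alpha s$. Put
\begin{equation}\label{EQ_CHOICE}
K=\min\{m,2N(r)/r\},\qquad\rho=1/\alpha,\qquad\varepsilon=\alpha/8,\qquad j=j(K,\rho,\varepsilon).
\end{equation}
Then $j\le J_0$ and $1\le K\le N(r)/(\alpha s)$, so (\ref{EQ_J}) gives
\begin{equation}\label{EQ_TAU}
\sqrt{2j}\le\mu^*(r,s)+C_\alpha .
\end{equation}
Let $A_0$ consist of the first $r$ elements of $S$. It is closed and satisfies the first two conditions of (\ref{EQ_COND}). By (\ref{EQ_GAUSS}), Markov's inequality and Lemma \ref{LEM_CERT}, it is certified with probability at least $1-\alpha/4$. By Theorem \ref{THM_BOUND}, the power is at least $(r/s)(1-\alpha/2)(1-3\alpha/4)\ge r/s-2\alpha$.

\medskip
\emph{Proof of part (ii).} We may assume $r<s$. Choose a closed set $A$ with $|A|\le r$ and $|\bar A|=N(r)$. Put $\kappa=N(r)/s$ and $w=\lfloor\kappa\rfloor-1$. The hypothesis implies $\sqrt{2\log\kappa}\ge C_\alpha$, so we may assume $w-1\ge\kappa/4$.

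Since $|\partial A|\ge N(r)-s\ge sw$, the frontier contains $s-|A|$ disjoint groups of $w$ vertices. Select one vertex from each group, uniformly and independently. Let $S$ consist of $A$ and the selected vertices, and give its members the mean $\mu$. This defines a prior on $\mathcal G(s,\mu)$, and all probabilities below include it. The posterior probability that a member $i$ of a group was selected is
\[
\pi_i=e^{\mu X_i}\Big/\sum_{l\text{ in the group of }i}e^{\mu X_l}.
\]
Set $\pi_i=0$ for vertices outside the groups.

Let $i^*$ be the selected vertex of a given group. We claim that
\begin{equation}\label{EQ_POST}
\Pr(\pi_{i^*}>\alpha/12)\le\alpha/4 .
\end{equation}
Choose $z>0$ with $\bar\Phi(z)=\alpha/8$, and take $C_\alpha\ge z+1$. The number of unselected members of the group with $X_l>\mu+z$ is binomial with mean
\[
(w-1)\bar\Phi(\mu+z)\ge\frac\kappa4\,\phi(\mu+z+1)\ge\frac{\exp\{(C_\alpha-z-1)^2/2\}}{4\sqrt{2\pi}} .
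\]
The last step uses $2\log\kappa\ge(\mu+C_\alpha)^2\ge(\mu+z+1)^2+(C_\alpha-z-1)^2$. If $C_\alpha$ is large enough, Chebyshev's inequality shows that this number is at least $12/\alpha$ with probability at least $1-\alpha/8$. When this happens and $X_{i^*}\le\mu+z$, we have $\pi_{i^*}\le\alpha/12$. This proves (\ref{EQ_POST}).

Let $\mathcal R$ be any procedure with $\mathrm{FDR}\le\alpha$ on $\mathcal G(s,\mu)$. Conditioning on the data and on its randomization,
\begin{align*}
E\big[|\mathcal R\cap(S\setminus A)|\,\ind{|\mathcal R|\le3s}\big]
&=E\Big[\ind{|\mathcal R|\le3s}\sum_{i\in\mathcal R}\pi_i\Big]\\
&\le\frac{\alpha s}4+E\sum_i\pi_i\ind{\pi_i>\alpha/12}\le\frac{\alpha s}2 .
\end{align*}
Here the last expectation is the expected number of selected vertices with $\pi_i>\alpha/12$, which is at most $\alpha s/4$ by (\ref{EQ_POST}). If $|\mathcal R|>3s$, then the FDP exceeds $2/3$, so this event has probability at most $3\alpha/2$. Hence $E|\mathcal R\cap S|\le r+\alpha s/2+3\alpha s/2$. The same bound must hold for some $S$ in the support of the prior. \qed

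\subsection{Proof of Proposition \ref{PROP_EASY}}

\emph{Proof of part (i).} In a forest, $\bar A$ is the disjoint union of the set of roots and the sets of children of the members of $A$. For fixed $(j,k,\theta)$, the numerator in (\ref{EQ_VHAT}) is therefore a constant plus a sum of vertex weights over $A$. The tree knapsack recursion (Johnson and Niemi, 1983) finds a closed set of minimum weight for every size in $O(m^2)$ operations. A certified set of a given size exists if and only if the minimizer of that size is certified by $(j,k,\theta)$ for one of the at most $J_0^3$ triples.

\medskip
\emph{Proof of part (ii).} For $j\le J_0$, let $A_j$ maximize
\[
\sum_{i\in A}\left\{\alpha\sqrt j/4-\log_+(e^jP_i)\right\}
\]
over closed sets $A$. This takes one minimum cut computation (Picard, 1976). Reject a largest certified set among $\emptyset,A_1,\ldots,A_{J_0}$.

Take $j=j(K^*,1/\alpha,\alpha/8)\le J_0$. Comparison with the empty set shows that $A_j$ satisfies the third condition of (\ref{EQ_COND}). Comparison with the closed set $A_j\cup S$ gives
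\[
\frac{\alpha\sqrt j}4\,|S\setminus A_j|\le\sum_{i\in S}\log_+(e^jP_i).
\]
By (\ref{EQ_J}), by (\ref{EQ_GAUSS}) with $\varepsilon=\alpha^2/32$, and by Markov's inequality, $|S\setminus A_j|\le\alpha s/4$ with probability at least $1-\alpha/8$. In that case $|A_j|\ge(1-\alpha/4)s\ge s/2$, and the first two conditions of (\ref{EQ_COND}) hold as well. By Lemma \ref{LEM_CERT} and Theorem \ref{THM_BOUND}, the power is at least $(1-\alpha/4)(1-\alpha/2)(1-3\alpha/4)\ge1-2\alpha$. \qed

\subsection{Proof of Lemma \ref{LEM_SWEEP}}

\emph{Proof of part (i).} There are at most $m$ trials, and a trial with $y_v>\eta$ succeeds with conditional probability at most $e^{-B\eta}=\gamma/m$.

\medskip
\emph{Proof of part (ii).} If $U_v$ contains no weak vertex, then all of $\mathcal D_v$ is on the list after step 2. When $d<L$, a union bound over $\mathcal D_v$ thus shows that $v$ is missed with probability at most $d\delta$. Assume from now on that $L\le d$, so that $B\le L\le m$.

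If $|U_v|\ge L$, the trial at $v$ fails with conditional probability at most $\gamma+By_v\le\gamma+Ly_v$. If $|U_v|<L$, then $v$ can be missed only when $U_v$ has a weak member, in which case $Ly_v\ge1$. Therefore
\begin{equation}\label{EQ_MISS}
\Pr(v\text{ is missed})\le\gamma+L\,E(y_v).
\end{equation}

Let $x\in\{0,1\}^m$ be the vector of indicators of weakness, and let $\omega$ be the sequence of outcomes of the trials held before $v$ is visited. The sequence $\omega$ alone determines which of these trials are held, their blocks $U_w$, and the set $U_v$. The vector $x$ enters only through the success probabilities, which we denote by $p_w=p_w(\omega,x)$. For $i\in\mathcal D_v$, put
\[
\Lambda_i(\omega,x)=\sum_{\text{trials }w<v:\ i\in U_w}p_w .
\]
Each trial in this sum leaves $i$ unlisted with conditional probability $1-p_w$, and $e^{p_w}(1-p_w)\le1$. Successive conditioning gives $E(e^{\Lambda_i}\ind{i\in U_v}\mid x)\le1$. Hence
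\begin{equation}\label{EQ_HAZARD}
\Pr(i\in U_v,\ \Lambda_i>G)\le e^{-G}=\gamma/m^2 .
\end{equation}

Next fix $(\omega,x)$ with $x_i=1$, $i\in U_v$ and $\Lambda_i\le G$, and let $x'$ be $x$ with coordinate $i$ changed to $0$. Trials whose blocks do not contain $i$ have the same probabilities under $x$ and $x'$. Every earlier trial whose block contains $i$ has failed, because $i\in U_v$. Under $x'$, its success probability is $p_w'=p_we^{B/|U_w|}\le1-\gamma$. Using $|U_w|\ge L$ and $e^{B/L}-1\le2B/L$, we obtain
\[
\frac{1-p_w}{1-p_w'}=1+\frac{p_w'-p_w}{1-p_w'}\le1+\frac{2Bp_w}{\gamma L}\le e^{p_w/G}.
\]
Multiplying over these trials gives $\Pr(\omega\mid x)\le e\Pr(\omega\mid x')$. By independence, $\Pr(x)\le2\delta\Pr(x')$. The map $x\mapsto x'$ is one-to-one on $\{x_i=1\}$, and $U_v$ depends only on $\omega$. Summing over $(\omega,x)$ therefore gives
\begin{equation}\label{EQ_SWITCH}
E\,\frac{\ind{x_i=1,\ i\in U_v,\ \Lambda_i\le G}}{|U_v|\vee1}\le2e\delta\;E\,\frac{\ind{i\in U_v}}{|U_v|\vee1}.
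\end{equation}

Finally, $y_v=\sum_{i\in\mathcal D_v}\ind{x_i=1,\ i\in U_v}/(|U_v|\vee1)$. Summing (\ref{EQ_HAZARD}) and (\ref{EQ_SWITCH}) over $i\in\mathcal D_v$ yields $E(y_v)\le\gamma/m+2e\delta$. Since $L\le m$ and $2e<6$, the result follows from (\ref{EQ_MISS}). \qed

\subsection{Proof of Theorem \ref{THM_SWEEP}}

Once the sets $\mathcal D_v$ have been computed, each of the $J_0m$ lists takes $O(m^2)$ operations, and $\widehat V$ can be evaluated on each initial segment in polynomial time. The output is closed and certified, so Theorem \ref{THM_BOUND} gives FDR control.

For the power, assume $r>2\alpha s$. Choose $K$, $\rho$, $\varepsilon$ and $j$ as in (\ref{EQ_CHOICE}), and consider the list for this $j$ and $a=r$. Since $j\le J_0\le C_\alpha\log3m$, (\ref{EQ_SWEEP}) gives $L\le C_\alpha(\log3m)^{5/2}$. Let $\delta=\gamma/\{6\min(L,d)\}$. Then
\[
\sqrt{2\log(1/\delta)}\le\min\left\{\sqrt{5\log\log3m},\ \sqrt{2\log d}\right\}+C_\alpha .
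\]
By (\ref{EQ_TAU}), a large enough constant in the theorem ensures $\mu\ge\sqrt{2j}+\sqrt{2\log(1/\delta)}$. A weak vertex has $X_i<\sqrt{2j}$, so each member of $S$ is weak with probability at most $\delta$.

Let $A_0$ consist of the first $r$ elements of $S$. For $v\in A_0$ we have $\mathcal D_v\subseteq A_0$, so Lemma \ref{LEM_SWEEP}(ii) shows that $v$ is missed with probability at most $3\gamma$. Consider the following four events:
\begin{enumerate}
\item[(a)] at most $\alpha r/4$ members of $A_0$ are missed;
\item[(b)] the event of Lemma \ref{LEM_SWEEP}(i);
\item[(c)] the event of Lemma \ref{LEM_CERT};
\item[(d)] the event of Theorem \ref{THM_BOUND}.
\end{enumerate}
They fail with probabilities at most $12\gamma/\alpha=\alpha/4$, $\gamma\le\alpha/8$, $\alpha/8$ and $\alpha/2$, respectively. Hence all four occur with probability at least $1-\alpha$. Suppose that they do.

By (a), the list has an initial segment $A$ of size $\lceil(1-\alpha/4)r\rceil$, and $r/2\le|A|\le r$. Thus
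\[
|\bar A|\le N(r)\le K|A|,\qquad|\partial A\cap S|\le s\le|A|/\alpha .
\]
Weak vertices enter the list only in step 1. Each block has at most $a=r$ elements, so the blocks that meet $A$ have total size at most $|A|+r\le3|A|$. By (b), $A$ has at most $3\eta|A|$ weak members. For these $\log_+(e^jP_i)\le j$, and for the other members it is zero. Therefore
\[
\sum_{i\in A}\log_+(e^jP_i)\le3\eta j|A|=\frac{\alpha\sqrt j}4\,|A| .
\]
So $A$ satisfies (\ref{EQ_COND}). Event (c) covers all closed sets at once, and hence this data-dependent set is certified. It follows that $|\mathcal R|\ge(1-\alpha/4)r$, and (d) gives $|\mathcal R\cap S|\ge(1-\alpha/2)|\mathcal R|$. The power is thus at least
\[
\frac rs\,(1-\alpha/4)(1-\alpha/2)(1-\alpha)\ge\frac rs-2\alpha .\qquad\qed
\]

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
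\item Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52.
\item Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36.
\item Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57.
\item Blanchard, G. and Fleuret, F. (2007). Occam's hammer. \emph{Proc. COLT}.
\item Bogomolov, M. and Nandi, S. (2025). Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set. arXiv:2509.15444.
\item Durand, G., Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc false positive control for structured hypotheses. \emph{Scand. J. Stat.} 47.
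\item Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.
\item Guo, W., Lynch, G. and Romano, J. P. (2018). A new approach for large scale multiple testing with application to FDR control for graphically structured hypotheses. arXiv:1812.00258.
\item Gupta, A., Ligett, K., McSherry, F., Roth, A. and Talwar, K. (2010). Differentially private combinatorial optimization. \emph{Proc. SODA}.
\item Johnson, D. S. and Niemi, K. A. (1983). On knapsacks, partitions, and a new dynamic programming technique for trees. \emph{Math. Oper. Res.} 8.
\item Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48.
\item Katsevich, E., Sabatti, C. and Bogomolov, M. (2023). Filtering the rejection set while preserving false discovery rate control. \emph{J. Amer. Statist. Assoc.} 118.
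\item Krishnamurthy, A. (2016). Minimax structured normal means inference. \emph{Proc. ISIT}; arXiv:1506.07902.
\item Lei, L., Ramdas, A. and Fithian, W. (2021). A general interactive framework for false discovery rate control under structural constraints. \emph{Biometrika} 108.
\item Loper, J. H., Lei, L., Fithian, W. and Tansey, W. (2022). Smoothed nested testing on directed acyclic graphs. \emph{Biometrika} 109.
\item Lynch, G. and Guo, W. (2016). On procedures controlling the FDR for testing hierarchically ordered hypotheses. arXiv:1612.04467.
\item McAllester, D. A. (1999). Some PAC-Bayesian theorems. \emph{Mach. Learn.} 37.
\item Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. \emph{Management Sci.} 22.
\item Ramdas, A., Chen, J., Wainwright, M. J. and Jordan, M. I. (2019). A sequential algorithm for false discovery rate control on directed acyclic graphs. \emph{Biometrika} 106.
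\item Soni, A. and Haupt, J. (2014). On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. \emph{IEEE Trans. Inform. Theory} 60.
\item Yekutieli, D. (2008). Hierarchical false discovery rate-controlling methodology. \emph{J. Amer. Statist. Assoc.} 103.
\end{list}

\end{document}
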